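# Tight bounds for integer formulations of the travelling salesman problem with few equations

Claude

*Autonomous unpublished manuscript*

We consider systems of $m$ linear equations in at most $N$ integer variables, with integer coefficients of absolute value at most $\Delta$, whose solutions are mapped by some affine transformation onto the tours on $n$ cities. For nonnegative variables, $\Delta\ge n$ and $n^3\le N\le 2^{\gamma n}$, where $\gamma>0$ is an absolute constant, the least possible $m$ is shown to be of order $\lceil (n+n\log^2 n/\log N)/\log\Delta\rceil$, in both the asymmetric and the symmetric case. If $N$ and $\Delta$ are polynomial in $n$, then $\Omega(n)$ equations are needed even when arbitrary bounds on the variables are allowed. In this sense the $n$-constraint formulation of Fox, Gavish and Graves is optimal up to a constant factor. We also show that the shortest single equation in zero-one variables that formulates the asymmetric problem has $\Theta(n^3\log n)$ bits. Padberg and Sung gave the upper bound $O(n^5)$.

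*Key words:* Travelling salesman problem, problem formulations, aggregation, knapsack equations, affine transformations, lower bounds.

## Introduction

By an *$(m,N,\Delta)$-formulation* of the travelling salesman problem (TSP) on $n$ cities we mean a system

$$Az=b,\qquad l\le z\le u,\qquad z \text{ integer}, \tag{1}$$

together with an affine transformation $x=f+Lz$ that maps its solutions *onto* the incidence vectors of the tours. The integer matrix $A$ has $m$ rows, at most $N$ columns and entries of absolute value at most $\Delta$, a positive integer. The vector $b$, the real data $f$ and $L$, and the possibly infinite bounds $l$ and $u$ are unrestricted. The formulation is in *standard form* if $l=0$ and $u=\infty$. Inequalities are accommodated by slack variables. Transformations that are onto in this sense are the ones used by Padberg and Sung (1991) to compare formulations stated in different variables.

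Fox, Gavish and Graves (1980) found a formulation with only $n$ constraints. In the version analyzed by Padberg and Sung it is an $(n,n^3,n)$-formulation in standard form. At the end of their paper Padberg and Sung aggregate it into one "super-compact" equation in $O(n^3)$ zero-one variables, each with a coefficient of $O(n\log n)$ bits, and they record the bound $O(n^5)$ on its length. They make clear that such compactness is of no use for obtaining good linear relaxations. We ask how far it can be pushed at all.

The natural measure is $m\log(n\Delta)$, since equations can be traded against digits. The assignment constraints alone can be written with $m\log(n\Delta)=O(n)$, see Remark 2 below, and the dynamic program of Held and Karp (1962) has only $2^{O(n)}$ states. One might therefore expect $O(n/\log n)$ equations with small coefficients, or one equation with coefficients of $O(n)$ bits, to suffice for the TSP. With polynomially many variables this turns out to be false.

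Several earlier lower bounds are related to our question. Veselov and Shevchenko (1978) and Veselov (2008) show that aggregation can force exponential growth of the data. Kaibel and Weltge (2015) prove that the TSP needs exponentially many inequalities when no additional variables are allowed. Knop, Pilipczuk and Wrochna (2020) give conditional bounds on the time needed to solve programs with few equations. The theorem of Rothvoss (2017) on extended formulations yields $m\log(n\Delta)=\Omega(n)$ for polynomial $N$, as we recall in Section 3.3. That argument can give no more, because the Held–Karp recursion is an extended formulation of size $2^{O(n)}$.

The closest work comes from communication complexity. Suppose that the variables are zero-one and that each of them represents at most one arc. A partial sum of $Az$ then certifies to two players that their perfect matchings form a tour. Raz and Spieker (1995) showed that such certificates need $\Omega(n\log\log n)$ bits, and Zhang (2026) has since settled the nondeterministic communication complexity of graph connectivity. Any lower bound for the two-player problem transfers to this special class of formulations, for which we claim no priority. The argument does not cover a general $L$, where a variable may contribute to many arcs with arbitrary signs. Indeed, with more variables we construct formulations that fall below even the Raz–Spieker bound.

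In this paper we settle the general case. All logarithms are binary, and we put

$$\beta(n,N)=n+\frac{n\log^2 n}{\log N}.$$

For $n^3\le N\le 2^{\gamma n}$ we prove that every formulation has $m\log(N\Delta)=\Omega(\beta)$, that every formulation in standard form has $m\log(n\Delta)=\Omega(\beta)$, and that $O(\lceil\beta/\log\Delta\rceil)$ equations suffice for every $\Delta\ge2$.

Section 1 derives an entropy inequality from Hadamard's bound on determinants. Section 2 uses it to count the permutations of one sign that a system of equations can represent. Section 3 contains the two bounds for the TSP. Section 4 determines the order of the length of a shortest zero-one equation, and Section 5 lists some consequences and open questions.

## 1. An entropy inequality for permutations of one sign

Apart from their number, the only property of tours that matters in Sections 1 and 2 is that, as permutations, they all have the same sign. We write $H$ for Shannon entropy.

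Let $W_1,\dots,W_r$ be finite sets of integer vectors, and let every $w\in W_i$ carry a *label* $\lambda(w)\in\{1,\dots,r\}$. A tuple $(w_1,\dots,w_r)\in W_1\times\dots\times W_r$, regarded as one long vector, is *proper* if $i\mapsto\lambda(w_i)$ is a permutation. Its *sign* is the sign of that permutation. A set $S$ of proper tuples is *coherent* if all proper tuples in the affine hull of $S$ have the same sign.

**Lemma 1.** *If the random tuple $X=(X_1,\dots,X_r)$ takes its values in a coherent set $S$, then*

$$H(X)\le\sum_{i=1}^r H(X_i)-\frac12\sum_{i=1}^r H(\lambda(X_i)).$$

**Proof.** Since $S$ consists of integer points, its affine hull is given by equations $\sum_i G_iw_i=d$ with integer data. For $w\in W_i$ define

$$\mu_i(w)=\Pr[X_i=w]\big/\sqrt{\Pr[\lambda(X_i)=\lambda(w)]},$$

with $\mu_i(w)=0$ if the numerator vanishes. Let $\theta$ be a vector of independent complex numbers, one for each equation, distributed uniformly on the unit circle. For an integer vector $a$ put $\theta^a=\prod_k\theta_k^{a_k}$. The expectation of $\theta^a$ is 1 if $a=0$ and is 0 otherwise. Consider the $r\times r$ matrix $M$ with entries

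$$M_{ij}=\sum_{w\in W_i,\ \lambda(w)=j}\mu_i(w)\,\theta^{G_iw}.$$

We have $|M_{ij}|^2\le\Pr[\lambda(X_i)=j]$. Thus every row has Euclidean length at most 1, and Hadamard's inequality gives $|\det M|\le1$. Expanding the determinant we find

$$\mathrm E\big[\theta^{-d}\det M\big]=\sum_w \operatorname{sign}(w)\prod_i\mu_i(w_i),$$

where $w$ runs over the proper tuples in the affine hull of $S$. By coherence nothing cancels in this sum, so $\sum_{w\in S}\prod_i\mu_i(w_i)\le1$. Let $p$ be the probability function of $X$. Jensen's inequality yields

$$H(X)+\sum_i \mathrm E\log\mu_i(X_i)=\mathrm E\log\frac{\prod_i\mu_i(X_i)}{p(X)}\le0 .$$

Since $-\mathrm E\log\mu_i(X_i)=H(X_i)-\frac12H(\lambda(X_i))$, this is the assertion. $\square$

We write $X_I=(X_i)_{i\in I}$. The next proof averages over subsets in the manner of Han (1978).

**Lemma 2.** *Let $X$ be as in Lemma 1 with $r=2t\ge2$, and suppose that $X$ is determined by its $r$ labels. If $H(X_I)\le h$ whenever $|I|=t$, then $H(X)\le\frac53h$.*

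**Proof.** Apply Lemma 1 to the conditional distributions of $X$ given $X_I$ and take the mean. As the labels determine $X$, we have $\sum_iH(\lambda(X_i)\mid X_I)\ge H(X\mid X_I)$. Therefore

$$\tfrac32\,H(X\mid X_I)\le\sum_{i\notin I}H(X_i\mid X_I). \tag{2}$$

Let $h_k$ be the average of $H(X_I)$ over the sets of size $k$. Then $h_{k+1}-h_k$ is the average of $H(X_i\mid X_I)$ over $|I|=k$ and $i\notin I$, and this is nonincreasing in $k$. Averaging (2) over $|I|=t$ gives

$$\tfrac32\,(H(X)-h_t)\le t\,(h_{t+1}-h_t)\le h_t .$$

Hence $H(X)\le\frac53h_t\le\frac53h$. $\square$

## 2. Affine transformations of zero-one solutions into permutations

Throughout this section $Y$ is the set of those zero-one solutions of a system $Ay=b$ that minimize some fixed linear function, which may be zero. We are given an affine transformation $\tau(y)=f+Ly$ that maps every $y\in Y$ to the matrix of a permutation $\pi_y$ of $V=\{1,\dots,n\}$. We assume that *all the $\pi_y$ have the same sign*. We call $\pi_y(i)$ the *successor* of node $i$.

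For each permutation that occurs, its *representative* is the preimage in $Y$ that minimizes $\omega(y)=\sum_{c\ge1}(1+2^{-c})y_c$. Distinct zero-one vectors have distinct weights $\omega$, and a representative has the least number of ones among the preimages of its permutation.

### 2.1. The nodes moved by a set of columns

For a set $J$ of columns let $y^J$ be obtained from $y$ by setting the components outside $J$ to zero. The set $Y$ has the *exchange property*

$$y,w\in Y,\quad Ay^J=Aw^J\quad\Longrightarrow\quad y-y^J+w^J\in Y. \tag{3}$$

Indeed, $y-y^J+w^J$ and $w-w^J+y^J$ are zero-one solutions with sum $y+w$, so both are minimizers. Note also that every zero-one vector in the affine hull of $Y$ belongs to $Y$. Product structures such as (3) are familiar from lower bounds for monotone computation, see Jerrum and Snir (1982).

Since $L$ is arbitrary, a variable has no evident meaning in terms of arcs. We give it one by defining

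$$U(y,J)=\{i\in V\mid \pi_w(i)\ne\pi_y(i)\text{ for some }w\in Y\text{ that agrees with }y\text{ outside }J\}.$$

We say that $J$ *moves* these nodes.

**Proposition 1.** *Let $y,w\in Y$ and let $J,J'$ be sets of columns.*

(i) *If $J\subseteq J'$, then $U(y,J)\subseteq U(y,J')$. If $J\cap J'=\emptyset$, then $U(y,J)\cap U(y,J')=\emptyset$.*

(ii) *If $Ay^J=Aw^J$, then $U(y,J)=U(w,J)$.*

(iii) *If $y^J=w^J$, then $\pi_y$ and $\pi_w$ agree on $U(y,J)$.*

(iv) *If $y$ and $w$ are representatives, $Ay^J=Aw^J$, and $\pi_y$ and $\pi_w$ agree on $U(y,J)$, then $y^J=w^J$.*

**Proof.** (i) The first statement is clear. For the second, suppose that $y',y''\in Y$ agree with $y$ outside $J$ and $J'$, respectively, and that both change the successor of $i$. By (3) we have $y'+y''-y\in Y$. The image of this vector has the entry $-1$ in position $(i,\pi_y(i))$, which is impossible.

(ii) Let $\sigma=Ay^J$ and $Y_\sigma=\{w\in Y\mid Aw^J=\sigma\}$. By (3) the members of $Y$ that agree with $y$ outside $J$ are exactly the vectors $y-y^J+w^J$ with $w\in Y_\sigma$. Thus $i\in U(y,J)$ if and only if row $i$ of the matrix $Lw^J$ is not constant on $Y_\sigma$. This condition depends only on $\sigma$.

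(iii) Let $y'\in Y$ agree with $y$ outside $J$, and suppose $\pi_{y'}(i)\ne\pi_y(i)=j$. By (3) we have $w+y'-y\in Y$. The $(i,j)$ entry of its image is $\tau(w)_{ij}-1$, so $\tau(w)_{ij}=1$.

(iv) Put $U=U(y,J)$ and $y'=y-y^J+w^J\in Y$. Outside $U$ the permutations $\pi_{y'}$ and $\pi_y$ agree by the definition of $U$. On $U$ we have $\pi_{y'}=\pi_w=\pi_y$ by (ii), (iii) and the hypothesis. Hence $\pi_{y'}=\pi_y$, and the minimality of $y$ gives $\omega(y^J)\le\omega(w^J)$. By symmetry equality holds, so $y^J=w^J$. $\square$

### 2.2. Critical nodes

For a set $P$ of columns and a column $c$ let

$$K_c(y,P)=U(y,P\cup\{c\})-U(y,P).$$

A node is *critical* for $(y,P)$ if it lies in $K_c(y,P)$ for some $c$. Assign the columns independently and uniformly to four parts $J_1,\dots,J_4$, and let $\varepsilon(y,i)$ be the probability that $i$ lies in none of the sets $U(y,J_k)$.

The following argument applies the linearity test of Blum, Luby and Rubinfeld (1993), with the Fourier analysis of Bellare et al. (1996).

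**Lemma 3.** *Let $y\in Y$ and $i\in V$. If $P$ is a uniformly random set of columns, then $i$ is critical for $(y,P)$ with probability at least $\frac12(1-3\varepsilon(y,i))$.*

**Proof.** Write $\varepsilon=\varepsilon(y,i)$. We may assume $\varepsilon<\frac13$. Let $g(J)=-1$ if $i\in U(y,J)$ and $g(J)=1$ otherwise. Put $\hat g(S)=\mathrm E[g(J)(-1)^{|S\cap J|}]$, where $J$ is uniformly random. Then $\sum_S\hat g(S)^2=1$.

Suppose that some part $J_k$ moves $i$. By Proposition 1(i), a union of parts then moves $i$ exactly when it includes $J_k$. The sets $J=J_1\cup J_2$ and $J'=J_1\cup J_3$ are independent and uniform, and their symmetric difference is $J\oplus J'=J_2\cup J_3$. Each part occurs in none or in two of these three unions. Consequently

$$\sum_S\hat g(S)^3=\mathrm E\,[g(J)\,g(J')\,g(J\oplus J')]\ge1-2\varepsilon,$$

and so $\hat g(S)\ge1-2\varepsilon$ for some $S$. With probability at least $1-\varepsilon$, either $J$ or its complement moves $i$. Hence $\hat g(\emptyset)\le\varepsilon<1-2\varepsilon$, and $S$ contains some column $c$. Pairing $J-\{c\}$ with $J\cup\{c\}$ in the definition of $\hat g(S)$ gives

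$$\Pr[g(J-\{c\})\ne g(J\cup\{c\})]\ge\hat g(S)\ge1-2\varepsilon .$$

This event is independent of the event $c\notin J$. When both occur, Proposition 1(i) shows that $i\in K_c(y,J)$. $\square$

### 2.3. The number of represented permutations

**Theorem 1.** *Let $n\ge4$ and let $A$ have at most $N$ columns, where $N\ge n$. Let $F$ be a nonempty set of representatives such that, for every set $J$ of columns, $Ay^J$ takes at most $\Gamma$ values on $F$. Then*

$$\log|F|\le n\log n-\frac{n\log^2n}{36\log(2N)}+4\log\Gamma+4n .$$

**Proof.** Let $r$ be the largest even integer not exceeding $n\log n/(6\log(2N))$. Thus $r\le n/6$ and $(2N)^r\le n^{n/6}$. It suffices to derive a contradiction from

$$|F|>12\cdot4^n\,\Gamma^4\,n^{\,n-r/6}. \tag{4}$$

Since $|F|\le n^n$, inequality (4) implies $r\ge2$.

*Step 1: many nodes are critical.* Fix a partition $J_1,\dots,J_4$. By Proposition 1(ii), the four sums $Ay^{J_k}$ determine the sets $U(y,J_k)$. By (iv), these sums and the successors on these sets determine $y\in F$. So at most $\Gamma^4n^{35n/36}$ members of $F$ have $n/36$ or more nodes that no part moves. By (4) this is less than a fraction $4^{-n}$ of $F$. The mean of $\varepsilon(y,i)$ over $F\times V$ is therefore at most $\frac1{36}+4^{-n}\le\frac1{30}$.

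By Lemma 3 there is a set $P$ for which the mean number of critical nodes over $y\in F$ is at least $9n/20$. We fix this $P$ and write $K_c(y)$ for $K_c(y,P)$. Since $\frac16+\frac56\cdot\frac13<\frac9{20}$, at least $|F|/6$ members of $F$ have $n/3$ or more critical nodes.

*Step 2: many columns are responsible for them.* We count those of these members whose critical nodes can be covered by at most $r$ of the sets $K_c(y)$. The sum $Ay^P$ and the successors on $U(y,P)$ determine $y^P$. A list of $r$ pairs $(c,y_c)$ then determines $y^{P\cup\{c\}}$ for every column $c$ of the cover. By Proposition 1(ii) and (iii), it thereby determines the critical nodes and their successors. It remains to name the successors of the other nodes. In all, at most $2n/3$ successors are named, so the count is at most

$$\Gamma\,(2N)^r\,n^{2n/3}\le\Gamma n^{5n/6}\le|F|/12 .$$

For at least $|F|/12$ members $y$, a minimal cover of the critical nodes thus consists of more than $r$ sets. Each set of a minimal cover contains a node that lies in no other set of the cover. For each such $y$ we can therefore choose a set $R(y)$ of $r$ nodes and distinct columns $c_i(y)$, $i\in R(y)$, with

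$$K_{c_i(y)}(y)\cap R(y)=\{i\}. \tag{5}$$

*Step 3: one block of columns for each node.* A uniformly random zero-one vector agrees with $y$ in the $r$ columns $c_i(y)$ with probability $2^{-r}$. Fix a vector $\eta$ that does so for at least this fraction of the members under consideration, and keep only those members. Classify them by the set $R(y)$, by the successors outside $R(y)$, and by $Ay^P$. There are at most $2^nn^{n-r}\Gamma$ classes. Let $F_1$ be a largest class and $R$ its set of nodes. The set $U(y,P)$ is disjoint from $R$, so $y^P$ is constant on $F_1$ by Proposition 1(iv).

For $i\in R$ put $C_i=\{c_i(y)\mid y\in F_1\}$. These sets are disjoint from $P$. They are also pairwise disjoint. For if $c=c_i(y)=c_j(w)$ with $y,w\in F_1$, then $y^P=w^P$ and $y_c=\eta_c=w_c$. Hence $K_c(y)=K_c(w)$, and (5) gives $i=j$. Moreover,

$$i\in U(y,P\cup C_i)\qquad\text{for all }y\in F_1,\ i\in R. \tag{6}$$

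Let $Q$ consist of the columns that lie neither in $P$ nor in any $C_i$. Let $F_2$ be a largest subset of $F_1$ on which $Ay^Q$ is constant. By (6) and Proposition 1(i), the set $Q$ moves no node of $R$, so $y^Q$ is constant on $F_2$ by (iv). The members of $F_2$ thus differ only within the blocks $C_i$. From (4) we obtain

$$|F_2|\ge\frac{|F|}{12\cdot2^{r+n}\,\Gamma^2\,n^{n-r}}>\Gamma^2n^{5r/6}. \tag{7}$$

*Step 4: the sign.* For $y\in F_2$ and $i\in R$, let $X_i(y)$ be the vector made up of the components of $y$ in $C_i$ and of row $i$ of $\tau(y)$. Let $W_i$ be the set of its values. The set $\pi_y(R)$ is the same for all $y\in F_2$. We number both $R$ and this set by $1,\dots,r$ and give $X_i(y)$ the label $\pi_y(i)$.

The tuples $X(y)$, $y\in F_2$, form a coherent set. To see this, let $\sum_y\alpha_yX(y)$ be a proper tuple, where $\sum_y\alpha_y=1$. Then $\bar y=\sum_y\alpha_yy$ is a zero-one vector in the affine hull of $Y$, so $\bar y\in Y$. Since $\tau$ is affine, $\pi_{\bar y}$ is given on $R$ by the labels of the tuple, and outside $R$ by the successors common to $F_2$. The sign of the tuple is therefore the sign of $\pi_{\bar y}$ times a fixed factor, and this product is constant by assumption.

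Now let $y$ be uniform on $F_2$. The labels determine $\pi_y$ and hence $y$, and $H(X)=\log|F_2|$. For $I\subseteq R$ put $C_I=\bigcup_{i\in I}C_i$. By (6) and Proposition 1(i), the set $C_I$ moves no node of $R-I$. By (iv), $X_I$ is then determined by $Ay^{C_I}$ and the successors on $I$, so it takes at most $\Gamma n^{|I|}$ values. Lemma 2 gives

$$|F_2|\le(\Gamma n^{r/2})^{5/3}=\Gamma^{5/3}n^{5r/6},$$

which contradicts (7). $\square$

## 3. Formulations of the travelling salesman problem with few equations

From now on $n$ is assumed to be sufficiently large.

### 3.1. A path formulation

The Fox–Gavish–Graves formulation has a variable for every arc and position. We replace arcs by paths, so that fewer junctions have to be checked.

Let $1\le q\le n/2$ be an integer, put $\rho=\lceil n/q\rceil$, and write $n=q_1+\dots+q_\rho$ with integers $1\le q_t\le q$. There is a variable $z_{tW}$ for every $t\le\rho$ and every directed path $W=(v_0,\dots,v_{q_t})$, where $v_0=1$ is required if $t=1$. The transformation is $x=\sum z_{tW}\,x^W$, with $x^W$ the incidence vector of $W$.

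Put $t^+=t+1$ for $t<\rho$, and $\rho^+=1$. The *initial* and *final codes* of $(t,W)$ are

$$\varphi(t,W)=n(t-1)+v_0,\qquad \psi(t,W)=n(t^+-1)+v_{q_t}.$$

They lie between 1 and $n^2$. Choose a prime $p$ with $n^2<p<2n^2$, and let $e_k(t,W)\in\{0,\dots,p-1\}$ be the residue of $\varphi(t,W)^k-\psi(t,W)^k$ modulo $p$. With further variables $\xi_0,\dots,\xi_\rho$ the constraints are

$$\sum z_{tW}=\rho, \tag{8}$$

$$\sum e_k(t,W)\,z_{tW}+p\,\xi_k=p\rho,\qquad k=1,\dots,\rho, \tag{9}$$

$$\sum\big(2^{v_0-1}+\dots+2^{v_{q_t-1}-1}\big)z_{tW}=2^n-1, \tag{10}$$

$$\sum z_{tW}+\sum_{k=0}^{\rho}\xi_k=\rho+\rho^2. \tag{11}$$

The use of power sums in (9) to compare two multisets is a standard device of algebraic coding theory.

**Proposition 2.** *The nonnegative integer solutions of (8)–(11) are mapped one-to-one onto the directed tours.*

**Proof.** By (8) a solution selects $\rho$ pairs $(t,W)$, counted with multiplicity. By (9) their initial codes and their final codes have the same first $\rho$ power sums modulo $p$. Since $\rho<p$, Newton's identities show that the two multisets coincide. It follows that equally many paths are selected with index $t$ as with index $t^+$. Hence there is exactly one path of each index, and it ends where the next one begins.

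The paths thus form a closed walk with $n$ arcs. By (10), the $n$ powers of two belonging to the tails of these arcs add up to $2^n-1$. A sum of fewer than $n$ powers of two has fewer than $n$ binary ones. So no two of these powers are equal, and the walk is a tour.

Conversely, cut a tour, starting at city 1, into paths of lengths $q_1,\dots,q_\rho$. Then (8) and (10) hold, (9) determines integers $\xi_k$ between 0 and $\rho$, and (11) determines $\xi_0\ge0$. $\square$

We now apply two well-known operations: aggregation, see e.g. Padberg (1972), and splitting an equation into its digits, see e.g. Knop, Pilipczuk and Wrochna (2020).

**Theorem 2.** *For all $N\ge n^3$ and $\Delta\ge2$ the asymmetric TSP has an $(m,N,\Delta)$-formulation in standard form with $m=O(\lceil\beta(n,N)/\log\Delta\rceil)$.*

**Proof.** Take $q=\min\{\lfloor\log N/\log n\rfloor-2,\ \lfloor n/2\rfloor\}$, so that $n+\rho\log n=O(\beta(n,N))$. Put $\kappa=\rho+\rho^2$. For the $k$th of the equations (8)–(10), let $M_k$ be the least integer exceeding both its right-hand side and $\kappa$ times its largest coefficient. Multiply this equation by $M_1\cdots M_{k-1}$, multiply (11) by $M=\prod_kM_k$, and add everything up.

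The result is an equation $az=a_0$, where $z$ now includes the $\xi_k$. Its data are nonnegative and less than $(\kappa+1)M$, and all its coefficients are at least $M$. In a nonnegative integer solution the variables therefore sum to at most $\kappa$. The left-hand side of the $k$th equation is then less than $M_k$, and the uniqueness of mixed-radix expansions gives back (8)–(11). The data of $az=a_0$ have $O(n+\rho\log n)$ bits.

Let $m$ be least such that all these data are less than $\Delta^m$, and let $a_{ck}$ be the $k$th digit of $a_c$ in base $\Delta$. Introduce nonnegative integer carries $w_1,\dots,w_{m-1}$ and put $w_0=w_m=0$. Then $az=a_0$ is equivalent to

$$\sum_c a_{ck}z_c+w_k-\Delta w_{k+1}=a_{0k},\qquad k=0,\dots,m-1 .$$

There are at most $n^{q+2}-n^{q+1}$ path variables and $O(n\log n)$ other variables, hence at most $N$ in all. $\square$

### 3.2. Reduction to zero-one variables

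The next lemma removes the bounds and the large values from (1). The estimate of the support in its proof is the pigeonhole argument of Eisenbrand and Shmonin (2006); see also Veselov (2008).

**Lemma 4.** *Suppose that $x=f+Lz$ maps the solutions of (1) onto a set $T$ of zero-one vectors. Let $s=2N$. If (1) is in standard form and $m\log(n\Delta)\le n^2$, we may take $s=n^3$ instead. Put $\Gamma=(2s\Delta+1)^m$.*

*Then there are an integer matrix $A'$ with $m$ rows, at most $2N$ columns and entries of absolute value at most $\Delta$, a set $\Sigma$ of at most $\Gamma$ integer vectors with components of absolute value at most $s\Delta$, and affine maps $\tau_\sigma$, $\sigma\in\Sigma$, with a common linear part, such that:*

(i) *$\tau_\sigma$ maps every zero-one solution of $A'y=\sigma$ into $T$;*

(ii) *every member of $T$ equals $\tau_\sigma(y)$ for some $\sigma\in\Sigma$ and some zero-one solution of $A'y=\sigma$ with at most $s$ ones.*

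**Proof.** Every nonempty interval of integers is the sum of an arithmetic progression of difference 2 and at most two copies of $\{0,1\}$. No copy is needed for a single point, two are needed for a larger odd number of points, and one suffices otherwise. The integer points with $l\le z\le u$ are therefore exactly the points $Ey+v$. Here $y$ is any zero-one vector of a fixed length at most $2N$, the columns of $E$ are unit vectors, and $v$ ranges over a set of integer vectors that are all congruent modulo 2. In standard form we take $y=z\bmod2$.

Put $A'=AE$. Let $\Sigma$ consist of the vectors $A'y$ that arise from solutions $Ey+v$ and have components of absolute value at most $s\Delta$. For each $\sigma\in\Sigma$ fix the vector $v=v_\sigma$ of one such solution, and define $\tau_\sigma(y)=f+L(Ey+v_\sigma)$. Then (i) holds.

Let $Ey+v$ be any solution with $A'y=\sigma\in\Sigma$. Its midpoint with the solution $Ey+v_\sigma$ is integer, and hence is a solution. No zero-one vector is the midpoint of two different zero-one vectors, so the image of $Ey+v$ is $\tau_\sigma(y)$. This proves (ii) for $s=2N$.

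In standard form, let $z$ be the lexicographically least preimage of a member of $T$, and let $k\ge1$ be the size of its support; the case $z=0$ is trivial. Suppose that two different subsets of the support have the same column sum, and let $d$ be the difference of their incidence vectors. Then $z+d$ and $z-d$ are solutions. By the midpoint argument both have the same image as $z$, and one of them is lexicographically smaller. This is a contradiction, so $2^k\le(2k\Delta+1)^m$. If $m\log(n\Delta)\le n^2$, it follows that $k\le n^2\log(6k)$, whence $k\le n^3$. The vector $y=z\bmod2$ has at most $k$ ones. $\square$

### 3.3. Symmetrization and the lower bound

Composing the transformation with the symmetrization $x_{ij}+x_{ji}$ turns a formulation of the asymmetric TSP into one of the symmetric TSP with the same system (1). Thus Theorem 2 holds for both problems, and the lower bound need only be proved for the symmetric one.

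We use the following result of Rothvoss (2017). There is a constant $\gamma_0>0$ such that, for large $n$, every polyhedron that is mapped linearly onto the symmetric travelling salesman polytope on $n$ cities needs at least $2^{\gamma_0n}$ inequalities in its description.

**Theorem 3.** *There is an absolute constant $\gamma>0$ such that, for large $n$ and $n^3\le N\le2^{\gamma n}$, every $(m,N,\Delta)$-formulation of the symmetric or asymmetric TSP satisfies*

$$m\log(N\Delta)\ge\gamma\,\beta(n,N).$$

*If the formulation is in standard form, then $m\log(n\Delta)\ge\gamma\,\beta(n,N)$.*

**Proof.** The second assertion is trivial if $m\log(n\Delta)>n^2$. So we may apply Lemma 4 with $s=2N$ or $s=n^3$, respectively. In both cases it suffices to show that $\log\Gamma=\Omega(\beta(n,N))$.

Let $a'_1,\dots,a'_{N'}$ be the columns of $A'$. Form an acyclic digraph with nodes $(k,\sigma)$, where $0\le k\le N'$ and $\sigma$ is an integer vector with components of absolute value at most $s\Delta$. Join $(k-1,\sigma)$ to $(k,\sigma)$ and, if that node exists, to $(k,\sigma+a'_k)$. The source is $(0,0)$, and $(N',\sigma)$ is joined to a sink for each $\sigma\in\Sigma$.

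A path from source to sink spells out a pair $(y,\sigma)$, and $\tau_\sigma(y)$ is a linear function of the incidence vector of the path. By Lemma 4 the polytope of unit flows is therefore mapped linearly onto the travelling salesman polytope. It is described by equations and at most $5N\Gamma$ nonnegativity constraints. If $\gamma\le\gamma_0/2$, we conclude that

$$\log\Gamma\ge\gamma_0n/3. \tag{12}$$

Next let $n'=\lfloor n/2\rfloor$. Cover the cities by $n'$ disjoint paths, each a single edge, except that one has two edges if $n$ is odd. Denote the ends of path $i$ by $i^-$ and $i^+$. Consider the tours that contain all these paths and otherwise use only edges $\{i^+,j^-\}$ with $i\ne j$. They are exactly the tours that minimize a linear function, namely the number of forbidden edges used minus the number of path edges used. Reading $\{i^+,j^-\}$ as the arc $(i,j)$ maps them linearly and bijectively onto the $(n'-1)!$ cyclic permutations of $n'$ nodes. These all have the same sign.

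By Lemma 4(ii), some $\sigma\in\Sigma$ represents at least $(n'-1)!/\Gamma$ of these tours by vectors with at most $s$ ones. Let $Y$ be the set of zero-one solutions of $A'y=\sigma$ whose image minimizes the linear function. It satisfies the assumptions of Section 2. Let $F$ consist of the representatives of the tours just counted. They too have at most $s$ ones, so every partial sum takes at most $\Gamma$ values on $F$. Theorem 1 and Stirling's formula give

$$5\log\Gamma\ge\frac{n'\log^2n'}{36\log(4N)}-O(n). \tag{13}$$

Adding a suitable constant multiple of (12) to (13) completes the proof. $\square$

Theorems 2 and 3 together give the following.

**Corollary 1.** *Let $n^3\le N\le2^{\gamma n}$ and $\Delta\ge n$. The least number of equations in an $(m,N,\Delta)$-formulation in standard form, of either the symmetric or the asymmetric TSP, is*

$$\Theta\big(\lceil\beta(n,N)/\log\Delta\rceil\big).$$

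*For fixed $k$ and $N\le\Delta^k$, the same holds with arbitrary bounds on the variables, the constants then depending on $k$.* $\square$

For example, in standard form with coefficients at most $n$ and $N=n^q$ in the above range, the answer is $\Theta(n/q+n/\log n)$.

**Remark 1.** Continuous variables do not help. Suppose that a term $Gw$ is added to the left-hand side of (1), where $G$ is a real matrix and $w$ ranges over any convex set. Suppose also that an affine transformation of $(z,w)$ maps the feasible points onto the tours. The proof of Lemma 4 goes through with $w$ treated as part of $v$, and with $w$ held fixed in the estimate of the support. So Theorem 3 remains true, with $N$ counting only the integer variables.

**Remark 2.** The nonnegative integer solutions of

$$\sum_{i,j}2^{i-1}x_{ij}=2^n-1,\qquad\sum_{i,j}2^{j-1}x_{ij}=2^n-1,\qquad\sum_{i,j}x_{ij}=n$$

are exactly the permutation matrices. As in Theorem 2, these equations can be turned into $O(n/\log n)$ equations with coefficients at most $n$. In contrast, Lemma 4 and Theorem 1 show that the *even* permutations need $\Omega(n)$ equations when $N$ and $\Delta$ are polynomial. Two players who share the rows of a permutation matrix can find its sign with $O(n)$ bits, since one of them can send the set of columns used and the sign of that part. The two-player argument of the introduction therefore cannot give this bound, even if every variable represents a single entry.

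## 4. The length of a single zero-one equation

We return to the super-compact equation of Padberg and Sung. Consider formulations of the asymmetric TSP that consist of one integer equation $az=a_0$ in zero-one variables and an affine transformation onto the tours. The *length* of the equation is

$$\sum_{c\ge0}\big(1+\lceil\log(|a_c|+1)\rceil\big).$$

The transformation is not counted.

### 4.1. A short equation

Take zero-one variables $x_{ij}$ for $i\ne j$ and $w_{ik}$ for $0\le k\le\log n$, subject to the $2n$ equations

$$\sum_jx_{ij}=1,\qquad\sum_j j\,x_{ij}=\sum_k2^kw_{ik},\qquad i=1,\dots,n. \tag{14}$$

The $w_{ik}$ are then the binary digits of the successor $\pi(i)$. The vector $x$ is a tour if and only if the $n$ records $(i,\pi(i))$ can be arranged so that the second entry of each is the first entry of the next, cyclically.

Batcher (1968) gives a sorting network for $n$ items with $O(n\log^2n)$ comparators. If the comparators are replaced by switches that can be set freely, the network realizes every rearrangement. Hence there is a circuit of $O(n\log^3n)$ NAND gates that reads the $w_{ik}$ and the switch settings and tests the above condition on the rearranged records.

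We express this circuit by linear constraints in the usual way, cf. Kaibel and Weltge (2015). The switch settings and the gate outputs become zero-one variables. A gate with inputs $g_1,g_2$ and output $g_3$ becomes

$$g_1+g_2+2g_3-g_4=2,$$

where $g_4$ is a new zero-one variable. One more equation sets the output of the circuit to 1. The solutions of the whole system project onto the tours.

On zero-one vectors the two sides of each equation differ by less than $n^3$. So the system is equivalent to the sum of its equations with multipliers $1,n^3,n^6,\dots$. We give the $2n$ smallest multipliers to (14). Each $x_{ij}$ then has a coefficient of $O(n\log n)$ bits. The right-hand side and the $O(n\log^3n)$ other coefficients have $O(n\log^4n)$ bits each. We have proved:

**Proposition 3.** *The asymmetric TSP is formulated by a zero-one equation of length $O(n^3\log n)$.* $\square$

### 4.2. The matching lower bound

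Theorem 3 only shows that *some* coefficient is long. To bound the length we need to know that a number of coefficients of order $n^2$ are long.

**Theorem 4.** *The least length of a zero-one equation that formulates the asymmetric TSP on $n$ cities is $\Theta(n^3\log n)$.*

**Proof.** In view of Proposition 3 it remains to prove the lower bound. Put $\delta=10^{-4}$, and suppose that there is such an equation of length at most $\delta^2n^3\log n$, with transformation $\tau(z)=f+Lz$. It has at most $n^4$ variables. The set $B$ of columns with $|a_c|>n^{\delta n}$ has at most $\delta n^2$ members. Sums of coefficients over subsets of the other columns take at most $\Gamma=2n^{4+\delta n}+1$ values.

The columns of $L$ in $B$ span a space of dimension at most $\delta n^2$. Choose a set $D$ of at most $\delta n^2$ arcs such that the only vector of this space that vanishes on $D$ is zero. A random tour contains $|D|/(n-1)$ arcs of $D$ on average. So at least half of all tours contain at most $3\delta n$ arcs of $D$.

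Choose a preimage $z$ of each of these tours. Classify the preimages by the restriction of $\tau(z)$ to $D$ and by the sum $\sum_{c\notin B}a_cz_c$. There are at most $2^nn^{3\delta n}\Gamma$ classes. Let $Z$ be a largest class, and fix $\bar z\in Z$.

For $z\in Z$, the vectors $z'=z-z^B+\bar z^B$ and $z''=\bar z-\bar z^B+z^B$ are solutions, and

$$\tau(z')+\tau(z'')=\tau(z)+\tau(\bar z).$$

These four images are zero-one vectors, and the last two agree on $D$. Hence $\tau(z')-\tau(z)$ vanishes on $D$. This difference equals $L(\bar z^B-z^B)$, so it is zero by the choice of $D$.

Now fix the variables in $B$ at their values in $\bar z$. The remaining equation still represents at least $|Z|$ tours, all of its solutions are mapped to tours, and its partial sums take at most $\Gamma$ values. Theorem 1 with $N=n^4$ yields, for large $n$,

$$\log\frac{(n-1)!}{2^{n+1}n^{3\delta n}\,\Gamma}\le n\log n-\frac{n\log n}{150}+4\log\Gamma+4n .$$

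Dividing by $n\log n$ we get $\frac1{150}\le8\delta+o(1)$, which is false. $\square$

## 5. Conclusions

With polynomially many variables and polynomially bounded integer coefficients, the number of constraints in the Fox–Gavish–Graves formulation can be reduced by any constant factor and by no more. Likewise, with polynomially many variables, the coefficients of $O(n\log n)$ bits in the super-compact equation have the least possible order. The total length of that equation can be reduced, to the order $n^3\log n$ and no further. Our constructions concern size only, and we make no claim for their linear relaxations.

The bound also limits what can be expected from algorithms for integer programs with few equations, such as that of Eisenbrand and Weismantel (2020). Their running-time guarantees are powers of $(m\Delta)^m$. By Theorem 3 this quantity is $n^{\Omega(n)}$ for every formulation of the TSP with polynomially many variables. These guarantees therefore cannot reproduce the bound $2^{O(n)}$ of Held and Karp from such a formulation.

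Two questions remain open. For bounded variables with $N$ superpolynomial in $n\Delta$, we do not know whether $\log(N\Delta)$ in Theorem 3 can be replaced by $\log(n\Delta)$. We have also required every solution to be mapped to a tour. We do not know whether the bounds persist when additional solutions may be mapped to fractional points of the travelling salesman polytope.
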